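# How Much Noise Changes a Greedy Neighbor List? The Critical Noise Level of Generalized OMP

Claude

*Autonomous unpublished manuscript*

***Abstract*—Generalized orthogonal matching pursuit (GOMP) builds the similarity graph of sparse subspace clustering by selecting $p$ neighbors in each of $M$ iterations. Existing guarantees say when these neighbors lie in the correct cluster. This paper asks when they are the neighbors that would have been selected without noise. We answer the question for every batch size $p$, for Gaussian data on $d$-dimensional subspaces with cluster size and $pM$ proportional to $d$. Let $\tau$ be the noise amplitude inside the subspace. Up to logarithmic factors, the critical level is $\tau_*=1/(d\sqrt M)$, which is $d^{-3/2}$ for ordinary OMP. Below it, the noisy and noiseless lists coincide. Above it, each iteration takes a square root of the discrepancy: for fixed $M$, the fraction of replaced neighbors is $\tau^{2^{1-M}}$ up to logarithms. This fraction passes from vanishing to constant at the sharp threshold $M\sim\log_2\log(1/\tau)$. Throughout, all selected neighbors are true and the residual barely leaves the subspace.**

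## I. Introduction

### A. Motivation

Sparse subspace clustering (SSC) [1] segments data drawn from a union of subspaces. It regresses each point on the others and passes the coefficients to spectral clustering. Orthogonal matching pursuit (OMP) is the standard low-cost regressor for this purpose [2-4]. Wu, Huang, Li, Liu and Gau [5] proposed replacing it by generalized OMP (GOMP) [6], which takes $p$ neighbors at a time. They argue that noise tilts the residual out of the true subspace by an *angle of deviation* (AoD) that grows with the iteration count. A search with fewer iterations should therefore suffer less from noise.

The guarantees in [4, 5] count true neighbors, that is, neighbors from the correct cluster. Two lists of true neighbors can, however, be very different. This suggests a direct test of noise resistance: run GOMP with and without the noise, and compare the lists. *How much noise does it take to change the list, and how does the answer depend on $p$?*

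In compressive sensing, support recovery theorems settle the analogous question (see [7] and, recently, [8]). They assume a planted sparse vector whose entries stand above the noise. In SSC there is no planted support, since any $d$ generic points of a cluster represent the target. The instability of subset selection is also an old observation [9, 10], but those works give neither a critical noise level nor its dependence on the batch size.

### B. Paper Contributions

With $\tau$ denoting the noise amplitude inside the subspace, our contributions are as follows.

1. We locate the critical noise level $\tau_*=1/(d\sqrt M)\asymp\sqrt p\,d^{-3/2}$ for every $p$, up to powers of $\log d$. For OMP, the lists are identical just below this level and differ in a constant fraction of their entries just above it.
2. We prove a square-root law. With a bounded number of iterations, the fraction of replaced neighbors after $1,2,3,\dots$ iterations is $\tau,\tau^{1/2},\tau^{1/4},\dots$, up to logarithms.
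3. We show that above the critical level, the list is stable up to $(1-o(1))\log_2\log(1/\tau)$ iterations and unstable beyond $(1+o(1))\log_2\log(1/\tau)$. Greedier selection thus does resist noise better, through a mechanism that the AoD does not register.

Several ideas are borrowed. Square-root amplification is known in random networks of threshold units [11, 12]. The difficulty here is that the same data are reused in every iteration, so a neighbor missed once may be picked up later. The Brownian structure of OMP correlations is due to Fletcher and Rangan [13]. Lemma 4.3(a) adapts an argument from the theory of sample compression [14].

Lemma 4.5 builds on Nazarov's method [15]. The closest result to it is the bound of Belloni, Fang and Shen [16] for the difference of two Gaussian maxima, which scales as $\theta^{-2}$ when the two families are separated by an angle $\theta$. Amplification needs a better power, and we obtain $\theta^{-1}$ when one family is Brownian.

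Section II sets up the comparison, Section III states the results, and Section IV proves them. Section V concludes. Supporting lemmas are proved in the appendix.

## II. Two Runs of GOMP

### A. What Is Compared?

The data are $\mathbf y_j=\mathbf x_j+\mathbf e_j\in\mathbb R^n$, with signal $\mathbf x_j$ and noise $\mathbf e_j$. We seek neighbors of the point with index $0$. Its signal lies in a subspace $\mathcal S$ with orthogonal projector $\mathbf P$.

The *clean run* starts from $\Lambda_0=\emptyset$. Its residual $\mathbf r_m$ is the component of $\mathbf x_0$ orthogonal to $\{\mathbf x_j:j\in\Lambda_m\}$. It forms $\Lambda_{m+1}$ by adding the $p$ indices $j\notin\Lambda_m\cup\{0\}$ with the largest $|\langle\mathbf x_j,\mathbf r_m\rangle|$. The *noisy run* does the same with the $\mathbf y_j$, and its quantities carry primes. Both perform $M$ iterations. The *turnover* after $m$ iterations is

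$$\delta_m\triangleq\frac{|\Lambda'_m\setminus\Lambda_m|}{pM}.\tag{2.1}$$

### B. Why a Square Root?

This subsection is heuristic and is not used in the proofs. If the two residuals differ by $\theta$, a fraction of about $\theta$ of the points fall on different sides of the selection threshold. If the lists differ in a fraction $\delta$, the residuals differ by about $\delta d$ nearly orthogonal terms of length $d^{-1/2}$, hence by $\sqrt\delta$. One round therefore maps $\theta$ to $\sqrt\theta$.

A first discrepancy needs a near tie. Near the threshold, the normalized correlations are spaced about $\sqrt M/d$ apart. Over $M$ iterations, the smallest gap at the threshold is thus about $1/(d\sqrt M)$.

## III. Theoretical Results

Fix $\alpha>2$. Positive constants $c,C,\tau_0$ depend only on $\alpha$, and $c,C$ may change between occurrences. Further dependence is shown by a subscript. The dimension $d$ is large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-a})$ for every fixed $a$. With $\sigma$ as in Assumption 1 below, write

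$$\tau\triangleq\sigma\sqrt{d/n},\qquad\tau_*\triangleq\frac1{d\sqrt M},\qquad\ell\triangleq\log d,\qquad\lambda\triangleq\log(1/\tau).\tag{3.1}$$

***Assumption 1:*** All subspaces have dimension $d$. A signal from the subspace with projector $\tilde{\mathbf P}$ has law $\mathcal N(0,\tilde{\mathbf P}/d)$, and $\mathbf e_j\sim\mathcal N(0,\sigma^2\mathbf I/n)$. All these vectors are independent. □

***Assumption 2:*** The other points in the cluster of point $0$ have indices $1,\dots,J$, where $d\le J\le\alpha d$. Also, $d/\alpha\le pM\le(1-1/\alpha)d$. □

***Assumption 3:*** We have $0<\tau\le\tau_0$ and $\sigma^2\le\alpha\tau$. If there are other clusters, then they contain at most $d^\alpha$ points in total, $\sigma\le1/\ell$, and their affinities $\|\tilde{\mathbf P}\mathbf P\|_F/\sqrt d$ with $\mathcal S$ are at most $1/\ell$. □

Assumption 1 is the Gaussian form of the semi-random model. Signals have norm $1+o(1)$, whereas in [5] they have norm exactly one. The condition $\sigma^2\le\alpha\tau$ holds, for instance, if $n\le\alpha d$ and $\sigma\le1$. The affinity condition has the same form as that in [5]. Assumptions 1-3 are in force throughout.

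***Theorem 3.1 (Identical Lists):*** For every fixed $a$,

$$\Pr\{\Lambda_m\ne\Lambda'_m\text{ for some }m\le M\}\le C\ell^4\,\tau/\tau_*+O(d^{-a}).\tag{3.2}$$

*[Proof]:* See Section IV-B. □

***Theorem 3.2 (Square-Root Law):*** Let $\tau\ge\ell^4/d$. Then w.o.p.

$$\delta_m\le C\lambda\,\tau^{2^{1-m}},\qquad1\le m\le M.\tag{3.3}$$

For each fixed $M$ there are $c_M,\tau_M>0$ such that, if also $\tau\le\tau_M$, then w.o.p.

$$\delta_m\ge c_M\lambda^{-2}\,\tau^{2^{1-m}},\qquad1\le m\le M.\tag{3.4}$$

*[Proof]:* See Section IV-C. □

The main theorem allows $M$ to grow and reaches down to the critical noise level.

***Theorem 3.3 (Sharp Threshold):*** For $0<\varepsilon<1$ there are $c_\varepsilon,\tau_\varepsilon>0$ such that the following hold w.o.p. whenever $\ell^{32}\tau_*\le\tau\le\tau_\varepsilon$.

(a) If $M\le(1-\varepsilon)\log_2\log(1/\tau)$, then $\delta_M\le\exp(-\lambda^\varepsilon)$.

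(b) If $M\ge(1+\varepsilon)\log_2\log(1/\tau)$, then $\delta_M\ge c_\varepsilon$.

*[Proof]:* See Section IV-D. □

Suppose $M\ge2\log_2\log d$, as is the case for OMP and for every bounded $p$. Theorems 3.1 and 3.3 then give an abrupt transition. Noise $\tau\le\tau_*/\ell^5$ changes nothing with probability tending to one, while noise $\tau=\ell^{32}\tau_*$ replaces a constant fraction of the neighbors. The powers of $\ell$ are not optimized.

Neither the true neighbor rate nor the AoD detects this transition, although the similarity graph does. As in [5], the *weight vector* of point $0$ consists of the absolute values of its final least-squares coefficients, scaled to unit Euclidean norm.

***Corollary 3.4:*** W.o.p., both runs select only true neighbors, and every $\mathbf r'_m$ makes an angle at most $C\sigma$ with $\mathcal S$. In the setting of Theorem 3.3(b), with smaller $c_\varepsilon$ and $\tau_\varepsilon$, the angle between $\mathbf r_M$ and $\mathbf P\mathbf r'_M$ is w.o.p. at least $c_\varepsilon$. So is the distance between the two weight vectors.

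*[Proof]:* See Section IV-E. □

## IV. Proofs

### A. Preliminaries

We confine both runs to the cluster of point $0$. Lemma 4.2(e) shows that w.o.p. this changes nothing. Let $\mathbf X=[\mathbf x_0\cdots\mathbf x_J]$, and define $\mathbf E$ and $\mathbf Y$ likewise.

For $U\subset\{1,\dots,J\}$, let $\mathbf u(U)$ be the shortest vector with $\langle\mathbf x_0,\mathbf u\rangle=1$ and $\langle\mathbf x_j,\mathbf u\rangle=0$ for $j\in U$. Define $\mathbf u'(U)$ in the same way from the $\mathbf y_j$. In $\mathcal S\times\mathbb R^n$, put

$$\mathbf v(U)=(\mathbf u(U),\mathbf 0),\qquad\mathbf v'(U)=(\mathbf P\mathbf u'(U),\tau\mathbf u'(U)),$$
$$\mathbf z_j=(\sqrt d\,\mathbf x_j,\sqrt n\,\mathbf e_j/\sigma),\qquad\mathbf f=(\mathbf x_0,\mathbf 0).$$

The $\mathbf z_j$ are independent with the standard Gaussian law $\gamma$. Write $\mathbf u_m=\mathbf u(\Lambda_m)=\mathbf r_m/\|\mathbf r_m\|^2$, $\mathbf v_m=\mathbf v(\Lambda_m)$, $t_m=\|\mathbf u_m\|^2$ and $B_m(\mathbf z)=\langle\mathbf z,\mathbf v_m\rangle$, and likewise with primes. The runs rank points by the absolute values of the *scores*

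$$B_m(\mathbf z_j)=\sqrt d\,\langle\mathbf x_j,\mathbf u_m\rangle,\qquad B'_m(\mathbf z_j)=\sqrt d\,\langle\mathbf y_j,\mathbf u'_m\rangle.$$

For $s\le m$ we have $\langle\mathbf r_s,\mathbf r_m\rangle=\|\mathbf r_m\|^2$. Hence $\langle\mathbf u_s,\mathbf u_m\rangle=t_s$, and likewise with primes. With the data fixed and $\mathbf z\sim\gamma$, the sequence $B_m(\mathbf z)$ is thus a Brownian motion sampled at the times $t_m$ (cf. [13]). All $\gamma$-measures below are computed with the data fixed.

Let $b_m$ be the $p$th largest of the $|B_m(\mathbf z_j)|$, $j\notin\Lambda_m\cup\{0\}$, and let

$$K_m\triangleq\{\mathbf z:|B_s(\mathbf z)|<b_s\text{ for all }s<m\}.$$

Almost surely there are no ties, so $j\notin\Lambda_m$ if and only if $\mathbf z_j\in K_m$. A given history of selections occurs exactly when the selected points alone produce it and all other points lie in the resulting region. This gives the following principle.

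**(P)** Condition on $\mathbf z_0$ and on the indices and vectors chosen in the first $k$ clean and the first $m$ noisy iterations. Then the remaining $\mathbf z_j$ are i.i.d. with law $\gamma(\cdot\mid K_k\cap K'_m)$.

Define

$$\theta(k,m)\triangleq\|\mathbf v_k-\mathbf v'_m\|,\qquad\theta_k\triangleq\min_{0\le m\le M}\theta(k,m),\qquad\omega\triangleq\ell^2/d.$$

Call $U$ *admissible* if $|U|+1\le(1-\frac1{2\alpha})d$.

***Lemma 4.1:*** W.o.p., for all $k,m\le M$ and all admissible $\Lambda\subset U$:

(a) $\frac12\le t_m,t'_m\le C$ and $\|\mathbf v(U)-\mathbf v'(U)\|\le C\tau$. With or without primes,
$$\|\mathbf u(U)-\mathbf u(\Lambda)\|^2\asymp\frac1d\sum_{j\in U\setminus\Lambda}\langle\mathbf z_j,\mathbf v(\Lambda)\rangle^2.\tag{4.1}$$

(b) $\|\mathbf f\|\le2$, $\langle\mathbf f,\mathbf v_k\rangle=1$ and $\langle\mathbf f,\mathbf v'_m\rangle=1+O(\tau)$. Moreover, $\theta(k,m)\ge c\tau$, $\operatorname{dist}(\mathbf v'_m,\mathbb R\mathbf v_k)\ge c\,\theta(k,m)$, and
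$$\sum_{j=1}^J\big(B_k(\mathbf z_j)-B'_m(\mathbf z_j)\big)^2\le Cd\,\theta(k,m)^2.\tag{4.2}$$

*[Proof]:* See Appendix A. □

***Lemma 4.2:*** There is a constant $0<\beta\le1/4$ such that the following hold w.o.p. Parts (a)-(c) hold for both runs.

(a) $\gamma(K_M)\ge c$ and $\gamma(K_s\setminus K_{s+1})\le C\ell^2/M$. If $pH\ge\ell^2$, then $\gamma(K_s\setminus K_{s+H})\asymp H/M$.

(b) $4\beta\le b_s\le\ell$ and $c/M\le t_{s+1}-t_s\le C\ell^2/M$.

(c) Let $\zeta(H)=C\ell^2\sqrt{H/M}$. For $s\le m$ and $j\notin\Lambda_m\cup\{0\}$, we have $|B_m(\mathbf z_j)|\le\ell$ and $|B_m(\mathbf z_j)-B_s(\mathbf z_j)|\le\zeta(m-s)$. Every $\mathbf z$ outside a set of $\gamma$-measure at most $d^{-10}$ satisfies the latter bound for all $s\le m$. We call such $\mathbf z$ *tame*.

(d) $\gamma\big(K_s\cap\{||B_s|-b_s|\le\eta\}\big)\le C\eta\ell^3/\sqrt M$ for $\eta\le1/(\ell\sqrt M)$.

(e) Neither run changes when the other clusters are included.

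*[Proof]:* See Appendix B. □

***Lemma 4.3:*** Both statements below also hold with the two runs interchanged.

(a) W.o.p., for all $k,m$, and for $Q=K_k$ or $Q=K_k\cap\{|B_k|\ge\beta/2\}$, the number $i$ of points $\mathbf z_j$, $j\ge1$, in $Q\setminus K'_m$ satisfies
$$i/d\le C\big(\gamma(Q\setminus K'_m)+\omega\big),\qquad\gamma(Q\setminus K'_m)\le C(i/d+\omega).$$

(b) For fixed increasing sequences $m_i\le k_i\le M$ and $x>0$,
$$\Pr\Big\{\Lambda'_{m_i}\subset\Lambda_{k_i}\text{ for all }i,\ \ \gamma\Big(\bigcup_iK_{k_i}\setminus K'_{m_i}\Big)\ge x\Big\}\le e^{-dx/\alpha}.$$

*[Proof]:* See Appendix C. □

We also use five standard facts.

- **(T1)** Marginals of log-concave functions are log-concave [17].
- **(T2)** Increasing events are positively correlated under a log-supermodular density (the FKG inequality [18]). This applies to a Gaussian random walk conditioned on a product of half-lines.
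- **(T3)** The maximum of $R$ jointly Gaussian variables, with arbitrary means and variances at least $s^2$, has density at most $(\sqrt{2\log R}+2)/s$ [15, 19].
- **(T4)** Increasing the covariance of a centered Gaussian vector cannot increase the probability of a symmetric convex set [20].
- **(T5)** By the Cameron-Martin formula, Brownian motion on $[0,C]$ stays within $\beta$ of a path $\phi$ with $\phi(0)=0$ with probability at least $c\exp(-\frac12\int\dot\phi^2)$.

Finally, for Borel $D$ and $\|\mathbf a\|\le1/2$,

$$\gamma(D+\mathbf a)\le3\gamma(D)+\exp\big(-1/(4\|\mathbf a\|^2)\big).\tag{4.3}$$

To see this, split $\int_De^{-\langle\mathbf z,\mathbf a\rangle-\|\mathbf a\|^2/2}d\gamma$ according to whether $-\langle\mathbf z,\mathbf a\rangle\le1$.

### B. Proof of Theorem 3.1

If $j\notin\Lambda_s$, deleting point $j$ leaves $\Lambda_s$ unchanged. Thus $\mathbf v'(\Lambda_s)-\mathbf v_s$ coincides with a vector independent of $\mathbf z_j$. By Lemma 4.1(a), w.o.p. $|\langle\mathbf z_j,\mathbf v'(\Lambda_s)-\mathbf v_s\rangle|\le\ell\tau$ for all such $j$ and $s$.

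Suppose the lists first differ at iteration $s+1$. Then some $j\notin\Lambda_{s+1}$ has overtaken a member of the clean batch, so $|B_s(\mathbf z_j)|\ge b_s-2\ell\tau$. We may assume $2\ell\tau\le1/(\ell\sqrt M)$, since (3.2) is otherwise trivial.

Condition on the first $s+1$ clean iterations. They determine whether $\gamma(K_{s+1})\ge c$ and whether Lemma 4.2(d) holds at $s$. When both do, (P) bounds the probability that such a $j$ exists by $Cd\tau\ell^4/\sqrt M$. Summing over $s<M$ gives (3.2). □

### C. Proof of Theorem 3.2

From now on we work on the events of Lemmas 4.1, 4.2 and 4.3(a).

*(i) The Upper Bound:* Consider the slabs $S=\{|B_m|<b_m\}$ and $S'=\{|B'_m|<b'_m\}$. Let $S''$ be the centered slab with normal $\mathbf v_m$ and the same measure as $S'$. Rotating one normal into the other gives $\gamma(S'\triangle S'')\le C\theta(m,m)$.

Since $S$ and $S''$ are nested, one of $K_{m+1}\setminus K'_{m+1}$ and $K'_{m+1}\setminus K_{m+1}$ lies in $(K_m\triangle K'_m)\cup(S'\triangle S'')$. Each of the two contains exactly $pM\delta_{m+1}$ data points. Lemma 4.3(a) gives

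$$\delta_{m+1}\le C\big(\delta_m+\theta(m,m)+\omega\big).\tag{4.4}$$

In particular $\delta_1\le C\tau$. We next claim that

$$\theta(m,m)^2\le C(\lambda\delta_m+\tau).\tag{4.5}$$

If $U=\Lambda_m\cup\Lambda'_m$ is not admissible, then $\delta_m\ge c$ and the claim is trivial. Otherwise, pass from $\mathbf v_m$ to $\mathbf v(U)$, then to $\mathbf v'(U)$, then to $\mathbf v'_m$. By Lemma 4.1(a), it suffices to bound $\sum_{j\in U\setminus\Lambda_m}B_m(\mathbf z_j)^2$, and its primed analogue, by $Cd(\lambda\delta_m+\tau)$.

Terms below $C\lambda$ contribute at most $Cd\lambda\delta_m$, and no term exceeds $\ell^2$. By (P), the variables $B_m^2\mathbf 1(C\lambda<B_m^2\le\ell^2)$ at the unselected points are conditionally i.i.d. with mean at most $C\tau$. By Bernstein's inequality their sum is w.o.p. at most $C(d\tau+\ell^4)\le Cd\tau$. The primed sum is handled identically, which proves (4.5).

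Hence $\delta_{m+1}\le C\sqrt{\lambda\delta_m+\tau}$, and (3.3) follows by induction.

*(ii) Points That Are Barely Selected:* Fix a window of iterations $W=[k_0,k_1)$, an index $k$ with $k_1\le k\le M$, and $0<\eta\le\beta$. Define

$$A^+\triangleq\{\text{the first }s\text{ with }B_s\ge b_s\text{ lies in }W\}\cap\{B_s<b_s+\eta\text{ for all }s<k\},$$
$$A\triangleq A^+\cap\{B_s>2\beta\text{ for all }s\le M\}.$$

Equivalently, $A^+=V\cap\{0\le F<\eta\}$, where

$$F=\max_{s\in W}(B_s-b_s),\qquad V=\{B_s<b_s\text{ for }s<k_0,\ \ B_s<b_s+\eta\text{ for }k_1\le s<k\}.$$

Conditionally on $V\cap\{F<\eta\}$, the increasing events $\{F\ge0\}$ and $\{\min_sB_s>2\beta\}$ are positively correlated, by (T2). By (T5), the set where $2\beta<B_s<4\beta$ for all $s$ has measure at least $c$. Therefore

$$\gamma(A)\ge c\,\gamma(A^+).\tag{4.6}$$

Subtracting $\eta\mathbf f$ lowers every $B_s$ by $\eta$. So for $\mathbf z\in A$,

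$$\mathbf z\notin K_{k_1},\qquad\mathbf z-\eta\mathbf f\in K_k,\qquad B_k\ge\beta\text{ at both points}.\tag{4.7}$$

***Lemma 4.4:*** Let $H=k_1-k_0$, $h=H/M$ and $H_0=\lfloor M/\ell^6\rfloor$.

(a) If $h\ge1/\ell$, then $\gamma(A^+)\ge\eta e^{-C/h^2}$.

(b) If $k_1=k>H_0$, $\ell^2\le H\le H_0$ and $\eta\le M^{-1/2}$, then $\gamma(A^+)\ge c\eta\ell^{-4}\sqrt h$.

*[Proof]:* See Appendix D. □

The next lemma will show that most points of $A$ are not also on the verge of selection in the noisy run.

***Lemma 4.5:*** Let $R\ge3$. Let vectors $\mathbf v_s$ satisfy $\langle\mathbf v_s,\mathbf v_{s'}\rangle=\min(t_s,t_{s'})$, where the times lie in $[\frac12,C]$ and are at least $1/R$ apart. Take $a_s,b_s\in(-\infty,\infty]$, with some $b_s$ finite, and real $b'_i$. Put

$$V=\{\langle\mathbf z,\mathbf v_s\rangle<a_s\ \forall s\},\quad F=\max_s(\langle\mathbf z,\mathbf v_s\rangle-b_s),\quad F'=\max_{i\le R}(\langle\mathbf z,\mathbf w_i\rangle-b'_i).$$

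Suppose $\operatorname{dist}(\mathbf w_i,\mathbb R\mathbf v_s)\ge\theta$ for all $i$ and all $s$ with $b_s<\infty$. Then, for all intervals $I,I'$,

$$\gamma(V,\ F\in I,\ F'\in I')\le\frac{C\log R}\theta\,|I'|\,\big(\gamma(V,\ F\in I)+|I|/R\big).$$

*[Proof]:* See Appendix E. □

***Proposition 4.6:*** There is a constant $c_0>0$ with the following property. Suppose $0<\theta\le1/3$ and $\theta_s\ge\theta$ for all $s\in W$. Let $\eta=c_0\theta/\log(1/\theta)$. Then

$$\min(\theta_k^2,\delta_k)\ge c\,\gamma(A^+)-C(\theta^3+\omega).\tag{4.8}$$

*[Proof]:* Fix $m$ and let $F'_m=\max_{s<m}(|B'_s|-b'_s)$, with $F'_0=-\infty$. Then $K'_m=\{F'_m<0\}$. We first show that

$$\gamma(A^+,\ |F'_m|\le2\eta)\le\frac{C\eta\log(1/\eta)}\theta\big(\gamma(A^+)+\eta^3\big)+C\eta^3.\tag{4.9}$$

Take a maximal $\eta^8$-separated subset of the times $t_s$, $s\in W$, and extend it to a maximal such subset of all the $t_s$. Replace each $\mathbf v_s$ by a representative within time $\eta^8$, taken from $W$ when $s\in W$. Keep all thresholds, retaining the smallest when several constraints of the same kind share a representative. Round the $\mathbf v'_s$ similarly, using the times $t'_s$.

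By the reflection principle, rounding changes every score by at most $\eta^3$ outside a set of measure $C\eta^{-8}e^{-c/\eta^2}\le C\eta^3$. For the primed scores this uses (T4): writing $\mathbf z=(\mathbf g,\boldsymbol\xi)$, we have $B'_s=\langle\mathbf g+\tau\boldsymbol\xi,\mathbf u'_s\rangle$, and $\mathbf g+\tau\boldsymbol\xi$ has covariance at most $2\mathbf I$.

Any maximum of variables $B_s-a_s$ has density at most $1$, because it is the earliest $B_s$ involved plus an independent variable. Hence rounding changes $A^+$ by a set of measure $O(\eta^3)$. Lemma 4.5, with $R\asymp\eta^{-8}$ and the distance bound of Lemma 4.1(b), now gives (4.9).

For small $c_0$, (4.6) and (4.9) show that $A'=A\cap\{|F'_m|>2\eta\}$ has measure at least $c\gamma(A^+)-C\eta^3$. For $\mathbf z\in A'$, the points $\mathbf z$ and $\mathbf z-\eta\mathbf f$ are both inside or both outside $K'_m$. By (4.7), one of them lies in

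$$D=(K_k\triangle K'_m)\cap\{B_k\ge\beta\}.$$

By (4.3), $\gamma(D)\ge c\gamma(A^+)-C\eta^3$. Taking $m=k$ and using Lemma 4.3(a) proves the bound on $\delta_k$.

For general $m$, Chebyshev's inequality gives $\gamma(|B_k-B'_m|>\beta/2)\le C\theta(k,m)^2$. The rest of $D$ is covered by

$$(K_k\cap\{|B_k|\ge\beta/2\})\setminus K'_m\quad\text{and}\quad(K'_m\cap\{|B'_m|\ge\beta/2\})\setminus K_k.$$

A data point in either set has score zero in the run that selected it, so its two scores differ by at least $\beta/2$. By (4.2) there are at most $Cd\,\theta(k,m)^2$ such points. Lemma 4.3(a) gives $\gamma(D)\le C(\theta(k,m)^2+\omega)$. Minimizing over $m$ finishes the proof. □

*(iii) The Lower Bound:* For fixed $M$, apply Proposition 4.6 and Lemma 4.4(a) with $W=\{m\}$ and $k=m+1$. If $\theta_m\ge\theta$, then

$$\min(\theta_{m+1}^2,\delta_{m+1})\ge c_M\theta/\log(1/\theta)-C(\theta^3+\omega).$$

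Start from $\theta_0\ge c\tau$. Since $\tau/\lambda\ge\ell^3/d\gg\omega$, we get $\min(\theta_1^2,\delta_1)\ge c_M\tau/\lambda$. For $m\ge1$, the bound $\theta_m\ge c_M\tau^{2^{-m}}/\lambda$ yields $\min(\theta_{m+1}^2,\delta_{m+1})\ge c_M\tau^{2^{-m}}/\lambda^2$, with a smaller $c_M$. Induction gives (3.4). □

### D. Proof of Theorem 3.3

In case (a) we have $M\le\ell$, so $\tau\ge\ell^4/d$. Then (3.3) gives $\delta_M\le C\lambda\exp(-2\lambda^\varepsilon)\le\exp(-\lambda^\varepsilon)$. For (b) we prove the stronger bound

$$\min(\theta_M^2,\delta_M)\ge c_\varepsilon.\tag{4.10}$$

*(i) Amplification:* We claim that there is $\mu_*=\mu_*(\varepsilon)\ge1$ such that (4.10) holds whenever

$$\theta_s\ge e^{-\mu}\text{ for all }s\ge k_0,\qquad\mu_*\le\mu\le\tfrac23\ell,\qquad k_0+\big(1+\tfrac\varepsilon2\big)\log_2\mu+1+\tfrac{\varepsilon M}{10}\le M.\tag{4.11}$$

Let $q=2^{-1/(1+\varepsilon/2)}>1/2$. Apply Proposition 4.6 and Lemma 4.4(a) to the window of length $\lceil M\mu^{-1/4}\rceil$ starting at $k_0$. Since $\omega\le e^{-1.4\mu}$, every $k$ after this window satisfies

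$$\min(\theta_k^2,\delta_k)\ge e^{-\mu-C\sqrt\mu}\ge e^{-2q\mu},$$

provided $\mu_*$ is large. Repeat with $q\mu,q^2\mu,\dots$ for as long as these numbers are at least $\mu_*$.

There are at most $(1+\frac\varepsilon2)\log_2\mu+1$ windows. Their total length exceeds their number by at most $M\mu_*^{-1/4}/(1-q^{1/4})$, which is at most $\varepsilon M/10$ for large $\mu_*$. So all the windows fit, and the last gives (4.10) with $c_\varepsilon=e^{-2\mu_*}$.

*(ii) The Case $\tau\ge\ell^4/d$:* Use $\theta_s\ge c\tau$ on the window $[0,k_0)$, where $k_0=\lceil\varepsilon M/10\rceil$. Proposition 4.6 and Lemma 4.4(a) give $\theta_s^2\ge c_\varepsilon\tau/\lambda\ge\tau^{4/3}$ for all $s\ge k_0$. Take $\mu=\frac23\lambda$. Then $(1+\frac\varepsilon2)\log_2\mu\le(1-\frac\varepsilon4)M$, so (4.11) holds once $\tau_\varepsilon$ is small.

It remains to treat $\ell^{32}\tau_*\le\tau<\ell^4/d$, which forces $M\ge\ell^{56}$. Put $T=\lceil\ell^{16}\rceil$ and $T'=\lceil\ell^{48}\rceil$, so that $T'\le H_0$. We show that the lists differ at $T$ consecutive iterations, and that the runs never reunite afterwards.

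*(iii) Some Disagreement Lasts $T$ Iterations:* Let $\eta=\tau/\ell$ and $m_i=\lceil M/4\rceil+iT'$ for $1\le i\le M/(5T')$. Let $A_i$ be the set $A$ for $k=m_i+T$ and $W=[k-T',m_i-T)$. The $A_i$ are disjoint because their windows are.

By Lemma 4.4(b) and (4.6), the set $A$ for the longer window $[k-T',k)$ has measure at least $c\eta\ell^{20}/\sqrt M$. By Lemma 4.2(d), first crossings in the last $2T$ iterations account for $O(\eta\ell^{19}/\sqrt M)$ of it. Thus

$$\sum_i\gamma(A_i)\ge c\,\frac M{T'}\cdot\frac{\eta\ell^{20}}{\sqrt M}\ge c\,\tau\sqrt M\,\ell^{-29}\ge c\ell^3/d.$$

Membership of $\mathbf z=(\mathbf g,\boldsymbol\xi)$ in $A_i$ depends only on $\mathbf g$. Given $\mathbf g$, each $B'_s$ has variance at least $\tau^2/2$. By (T3), $|F'_{m_i}|\le2\eta$ has conditional probability at most $C\eta\sqrt\ell/\tau\le1/2$. For the other $\mathbf z\in A_i$, (4.7) gives

$$\mathbf z\in K'_{m_i}\setminus K_{m_i-T}\qquad\text{or}\qquad\mathbf z-\eta\mathbf f\in K_{m_i+T}\setminus K'_{m_i}.$$

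By (4.3), the union over $i$ of one of these two families of sets has measure at least $c\ell^3/d$. Lemma 4.3(b) then shows that w.o.p. there is an $i$ with $\Lambda_{m_i-T}\not\subset\Lambda'_{m_i}$ or $\Lambda'_{m_i}\not\subset\Lambda_{m_i+T}$. In either case the lists differ at $T$ consecutive iterations in $[M/4,M/2]$.

*(iv) A Recent Disagreement Separates the Residuals:* We claim that, for a constant $0<c_1\le1$,

$$\Lambda_{s_0}=\Lambda'_{s_0},\quad\Lambda_s\ne\Lambda'_s,\quad s_0<s\le s_0+H_0\quad\Longrightarrow\quad\theta_s\ge c_1/\sqrt d.\tag{4.12}$$

At time $s_0$ the two scores of every point differ by at most $C\tau\sqrt d=o(1)$, by Lemma 4.1. A point in $\Lambda_s\triangle\Lambda'_s$ had absolute score at least $4\beta$ when one run selected it, and $\zeta(H_0)=o(1)$. By Lemma 4.2(c), its absolute score in the other run is at least $3\beta$ throughout $[s_0,s]$.

For $m\ge s$, take $j\in\Lambda'_s\setminus\Lambda_s$. For $s_0\le m<s$, take $j\in\Lambda_s\setminus\Lambda'_s$. In both cases $|B_s(\mathbf z_j)-B'_m(\mathbf z_j)|\ge3\beta$, so (4.2) gives $\theta(s,m)\ge c/\sqrt d$.

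For $m<s_0$, Lemma 4.1(a) puts $\mathbf P\mathbf u'_m$ within $C\tau$ of the span of $\mathbf x_0$ and $\{\mathbf x_j:j\in\Lambda_{s_0}\}$. This span contains $\mathbf u_{s_0}$ and is orthogonal to $\mathbf u_s-\mathbf u_{s_0}$. Hence $\theta(s,m)\ge\sqrt{t_s-t_{s_0}}-C\tau\ge c/\sqrt d$. This proves (4.12).

*(v) The Separation Persists:* Let $k>H_0$ be the smallest index such that the lists differ throughout $[k-T,k)$. By (iii), $k-T\le M/2$. Either $k=H_0+1$, or the lists agree at $k-T-1$. Applying (4.12) with $s_0=0$ or $s_0=k-T-1$ gives $\theta_s\ge c_1/\sqrt d$ on $[k-T,k)$.

Apply Proposition 4.6 and Lemma 4.4(b) to this window. Since $M\le d$,

$$\theta_k^2\ge\frac c{\ell\sqrt d}\cdot\ell^{-4}\sqrt{\frac TM}-C(d^{-3/2}+\omega)\ge\frac{c\ell^3}d\ge\frac{c_1^2}d.$$

The window can therefore be advanced one iteration at a time, and $\theta_s\ge c_1/\sqrt d$ for all $s\ge M/2$. So (4.11) holds with $k_0=\lceil M/2\rceil$ and $\mu=\frac23\ell$. This proves (4.10). □

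### E. Proof of Corollary 3.4

The claim on true neighbors is Lemma 4.2(e). By Appendix A, $\mathbf u_m=\mathbf X\mathbf w$ and $\mathbf u'_m=\mathbf Y\mathbf w'$, where $\mathbf w,\mathbf w'$ have norm at most $C$ and are supported on $\{0\}\cup\Lambda_m$ and $\{0\}\cup\Lambda'_m$. Thus $\|(\mathbf I-\mathbf P)\mathbf u'_m\|\le\|\mathbf E\mathbf w'\|\le C\sigma$, which bounds the AoD.

Now take $m=M$. By (4.10) and Lemma 4.1(b), $\operatorname{dist}(\mathbf P\mathbf u'_M,\mathbb R\mathbf u_M)\ge c_\varepsilon-C\tau$. This proves the angle bound. Moreover,

$$c_\varepsilon\le\|\mathbf u_M-\mathbf P\mathbf u'_M\|^2=\langle\mathbf X^T(\mathbf u_M-\mathbf u'_M),\mathbf w-\mathbf w'\rangle+O(\tau).$$

On $\{0\}\cup(\Lambda_M\cap\Lambda'_M)$, the vector $\mathbf X^T(\mathbf u_M-\mathbf u'_M)$ equals $\mathbf E^T\mathbf u'_M$, which has norm $O(\tau)$. So the restriction of $\mathbf w-\mathbf w'$ to $\Lambda_M\triangle\Lambda'_M$ has norm at least $c_\varepsilon$. At each of these indices one of $\mathbf w,\mathbf w'$ vanishes. The weight vectors arise from $\mathbf w,\mathbf w'$ by deleting entry $0$, taking absolute values and dividing by norms at most $C$. The claim follows. □

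## V. Conclusion

Selecting more neighbors per iteration makes the neighbor list more resistant to noise in two ways. The critical noise level grows as $\sqrt p$. Above that level, the list remains essentially intact only if the search ends within about $\log_2\log(1/\tau)$ iterations. The instability is a rotation of the residual inside the subspace, which explains why the AoD misses it.

These results are asymptotic and concern the reproducibility of the similarity graph. They make no claim about clustering error. The proofs do not cover signals normalized exactly to the unit sphere, or data-dependent stopping rules. Whether the logarithmic gap around $\tau_*$ can be removed is also left open.

## Appendix

### A. Proof of Lemma 4.1

Standard Gaussian estimates give, w.o.p., $\|\mathbf x_0\|=1+o(1)$, $\|\mathbf X\|\le C_0$, $\|\mathbf E\|\le C\sigma$ and $\|\mathbf P\mathbf E\|\le C\tau$. Since $\sigma^2\le\alpha\tau$,

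$$\|\mathbf E^T\mathbf Y\|\le C\tau,\qquad\|\mathbf Y^T\mathbf Y-\mathbf X^T\mathbf X\|\le C\tau.\tag{A.1}$$

For a fixed unit vector $\mathbf w$, $\Pr\{\|\mathbf X\mathbf w\|\le2C_0\rho\}\le(C\rho)^d$. Take a $\rho$-net of the unit vectors on each support of size at most $(1-\frac1{2\alpha})d$. Together these nets have at most $2^{J+1}(3/\rho)^{(1-1/(2\alpha))d}$ elements. For a small constant $\rho$, a union bound shows that w.o.p. $\|\mathbf X\mathbf w\|\ge c\|\mathbf w\|$ on all such supports. By (A.1), the same holds for $\mathbf Y$.

We have $\mathbf u(U)=\mathbf X\mathbf w$, where $\mathbf w$ is column $0$ of the inverse Gram matrix on $U\cup\{0\}$. Similarly $\mathbf u'(U)=\mathbf Y\mathbf w'$. Hence $\|\mathbf w\|,\|\mathbf w'\|\le C$ and $\|\mathbf w-\mathbf w'\|\le C\tau$. Together with $t_m\ge\|\mathbf x_0\|^{-2}$ and $t'_m\ge\|\mathbf y_0\|^{-2}$, this gives the first two claims of (a).

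The vector $\mathbf u(U)-\mathbf u(\Lambda)$ lies in the span of the well-conditioned columns $U\cup\{0\}$. It is orthogonal to those in $\Lambda\cup\{0\}$, and its inner product with $\mathbf x_j$, $j\in U\setminus\Lambda$, is $-\langle\mathbf x_j,\mathbf u(\Lambda)\rangle$. This gives (4.1). The primed case is identical.

By (A.1), $\|\mathbf E^T\mathbf u'_m\|\le C\tau$, so $\langle\mathbf f,\mathbf v'_m\rangle=1-\langle\mathbf e_0,\mathbf u'_m\rangle=1+O(\tau)$. Write $\mathbf v'_m=\kappa\mathbf v_k+\mathbf a$ with $\mathbf a\perp\mathbf v_k$. The second component shows that $\theta(k,m)\ge\|\mathbf a\|\ge c\tau$. Pairing with $\mathbf f$ gives $|\kappa-1|\le C\|\mathbf a\|$, so $\theta(k,m)\le C\|\mathbf a\|$.

Finally, the left side of (4.2) is at most $d\|\mathbf X^T(\mathbf u_k-\mathbf P\mathbf u'_m)-\mathbf E^T\mathbf u'_m\|^2\le Cd(\theta(k,m)^2+\tau^2)$, and $\tau\le C\theta(k,m)$. □

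### B. Proof of Lemma 4.2

(a) By (P), given the past, $\gamma(K_{m+1})/\gamma(K_m)$ is distributed as the $p$th largest of $J-pm$ independent uniform variables. So the $\gamma(K_m)$ are jointly distributed as the $pm$th largest of $J$ independent uniform variables. Chernoff bounds and $p/J\asymp1/M$ give (a).

(b), (c) The bound $b_s\ge4\beta$ follows from $\gamma(K_M)\ge c$ and $\|\mathbf v_s\|,\|\mathbf v'_s\|\ge c$. If $j\notin\Lambda_m$, then $\mathbf v_0,\dots,\mathbf v_m$ agree with the vectors of the run with $j$ deleted, which are independent of $\mathbf z_j$. So w.o.p. $|B_m(\mathbf z_j)|\le\ell$ and $|B_m(\mathbf z_j)-B_s(\mathbf z_j)|\le\ell\|\mathbf v_m-\mathbf v_s\|$. In particular $b_m\le\ell$.

Now (4.1) gives the bounds on $t_{s+1}-t_s=\|\mathbf u_{s+1}-\mathbf u_s\|^2$. Part (c) follows from $\|\mathbf v_m-\mathbf v_s\|^2\le2(t_m-t_s)$, which holds in both runs.

(d) Let $\Delta=t_s-t_{s-1}\ge c/M$, with $t_{-1}=0$. On $K_s$, the variable $B_s$ has a sub-probability density that is a mixture of normal densities of variance $\Delta$. Fix $x$ with $|x-b_s|\le\eta\le C\sqrt\Delta/\ell$, and consider one component.

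If $x$ exceeds its mean by more than $\ell\sqrt\Delta$, its density at $x$ is at most $e^{-\ell^2/2}/\sqrt\Delta$. Otherwise its density drops by at most a constant factor between $x$ and $\max(x,b_s)+\sqrt\Delta/\ell$. Its value at $x$ is then at most $C\ell/\sqrt\Delta$ times its mass above $b_s$. By (a), the mixture has density at most $C\ell\sqrt M\cdot\ell^2/M$ at $x$. The negative side is symmetric.

(e) By rotation invariance, $\mathbf u_m$ and $\mathbf P\mathbf u'_m$ have uniformly distributed directions in $\mathcal S$. By concentration on the sphere and Assumption 3, their projections on any other subspace have norm at most $C/\ell$ w.o.p. Also $\|(\mathbf I-\mathbf P)\mathbf u'_m\|\le C\sigma\le C/\ell$ and $\tau\le\sigma$. Given the cluster of point $0$, the score of an outside point is thus centered Gaussian with variance at most $C/\ell^2$. W.o.p. all such scores are below $4\beta$ in absolute value. □

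### C. Proof of Lemma 4.3

(a) Condition on the first $k$ clean iterations, which determine $Q$. By (P), $\gamma(K_k)\ge c$ and the Chernoff bound, the number $N$ of points in $Q$ satisfies $N\le C(d\gamma(Q)+\ell^2)$ and $d\gamma(Q)\le C(N+\ell^2)$ w.o.p. Condition also on all points outside $Q$. The $N$ points in $Q$ are then i.i.d. with law $\gamma(\cdot\mid Q)$. Put $q=\gamma(Q\setminus K'_m)/\gamma(Q)$.

Consider the same experiment with any number $N'\ge i$ of points in $Q$. The region $K'_m$ is determined by the selected points, and the others need only lie in it. Therefore

$$\Pr{}_{N'}\{i\text{ points of }Q\text{ are selected},\ q\in dq\}=\binom{N'}i(1-q)^{N'-i}\,\pi_i(dq),$$

where the measure $\pi_i$ does not depend on $N'$. For every $N'$, this expression has total mass at most one.

If $i\le N/4$, its ratio between $N'=N$ and $N'=\lceil N/2\rceil$ is at most $4^ie^{-q(N-1)/2}$. So, for each $i$, the event $qN\ge4i+\ell^2$ has probability at most $2e^{-\ell^2/2}$. For $i>N/4$ this event is empty.

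If $q\le1/2$, the ratio between $N'=N$ and $N'=2N$ is at most $2^{-i}e^{2qN}$. So, for each $i$, the event $i\ge4qN+\ell^2$ has probability at most $e^{-\ell^2/2}$. For $q>1/2$ this event is empty. A union bound over $i,k,m$ proves (a).

(b) Put $m_0=0$, $\mathcal E_i=\{\Lambda'_{m_i}\subset\Lambda_{k_i}\}$ and $R_i=K_{k_i}\cap K'_{m_{i-1}}$. The union in the statement equals $\bigcup_i(R_i\setminus K'_{m_i})$.

Condition on $k_i$ clean and $m_{i-1}$ noisy iterations, and suppose the earlier events $\mathcal E_1,\dots,\mathcal E_{i-1}$ hold. At least $d/\alpha$ points are unrevealed, and they are i.i.d. with law $\gamma(\cdot\mid R_i)$. Let $\tilde K$ be the region produced by $m_i$ noisy iterations on the revealed points alone. On $\mathcal E_i$ we have $K'_{m_i}=\tilde K$, and all unrevealed points lie in $\tilde K$. So the conditional expectation of

$$\mathbf 1(\mathcal E_i)\exp\big((d/\alpha)\,\gamma(R_i\setminus K'_{m_i})\big)$$

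is at most one. The product over $i$ has expectation at most one, and Markov's inequality finishes the proof. Neither argument distinguishes between the two runs. □

### D. Proof of Lemma 4.4

By (T1), $\psi(x)=\gamma(V,\ F<x)$ is log-concave, and $\psi(0)\ge\gamma(K_M)\ge c$. Hence, for $x\ge\eta$,

$$\gamma(A^+)=\psi(\eta)-\psi(0)\ge\psi(0)\,\frac\eta x\log\frac{\psi(x)}{\psi(0)}\ge\frac{c\eta}x\,\gamma(V,\ 0\le F<x).\tag{D.1}$$

(a) Take $x=C/\sqrt h$ with $C$ large. Let $s$ be the first index with $|B_s|\ge b_s$. By Lemma 4.2(a), symmetry and Doob's inequality, with probability at least $ch$ this index is among the first $\lceil H/2\rceil$ elements of $W$ and $b_s\le B_s\le x$. In that case $t_{k_1}-t_s\ge ch$.

Consider the path that descends linearly from $B_s$ to $0$ during $[t_s,t_{k_1}]$ and then stays at $0$. By (T5) and the Markov property, the Brownian motion stays within $\beta$ of it with conditional probability at least $ce^{-C/h^2}$. Then $V$ holds and $0\le F<x$. Now (D.1) gives (a).

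(b) We first prove that the thresholds vary slowly. Let $\Omega(G)$ be the oscillation of $b_s$ over $[k-1-G,k-1]$. We claim that

$$\Omega(G')\le C\frac{G'}G\,\Omega(G)+C\zeta(G)\qquad\text{for }\ell^2\le G'\le G/2,\quad G\le H_0.\tag{D.2}$$

Put $s_0=k-1-G$, $s_1=k-1-G'$ and $\zeta=\zeta(G)=o(1)$. Let $a_1$ and $a_2$ be the minima of $b_s$ over $[s_0,s_1]$ and $[s_1,k-1]$. The data point attaining $b_s$ was below all earlier thresholds. So Lemma 4.2(c) gives $b_s\le a_1+\zeta$ on $[s_1,k-1]$, and

$$\Omega(G')\le a_1-a_2+\zeta.$$

Let $\varrho$ be the sub-probability density of $B_{s_0}$ on $K_{s_0+1}$. It is even and log-concave, hence nonincreasing on $[0,\infty)$. The set $K_{s_0+1}\setminus K_{s_1+1}$ has measure at least $cG/M$, and its tame points satisfy $a_1-\zeta\le|B_{s_0}|<b_{s_0}$. Therefore

$$\varrho(a_1-\zeta)\ge\frac{cG/M}{\Omega(G)+\zeta}.$$

Tame points of $K_{s_0+1}$ with $a_2+\zeta\le B_{s_0}<a_1-\zeta$ lie in $K_{s_1+1}\setminus K_k$, which has measure at most $CG'/M$. So $(a_1-a_2-2\zeta)\,\varrho(a_1-\zeta)\le CG'/M$. These three inequalities give (D.2).

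Fix a large integer constant $\Gamma$ and take $G'=G/\Gamma$. Then (D.2) yields

$$\frac{\Omega(G')}{\sqrt{G'}}\le\frac12\,\frac{\Omega(G)}{\sqrt G}+\frac{C\ell^2}{\sqrt M}.$$

Start from the largest power of $\Gamma$ not exceeding $H_0$. For $G\asymp H_0$ we have $\Omega(G)\le\ell\le C\ell^4\sqrt{G/M}$. Iterating, and using the monotonicity of $\Omega$, gives $\Omega(H)\le C\ell^4\sqrt h$.

Finally, the tame points of $K_{k_0}\setminus K_k$ that leave through the upper boundary have measure at least $ch$. They lie in $V$ and satisfy $0\le F\le\Omega(H)+\zeta(H)$. Apply (D.1) with $x=C\ell^4\sqrt h$. □

### E. Proof of Lemma 4.5

Fix $s$ with $b_s<\infty$, and let $\varphi_s\le1$ be the density of $\langle\mathbf z,\mathbf v_s\rangle-b_s$. Condition on this variable being $x$. The remaining randomness is a standard Gaussian vector on $\mathbf v_s^\perp$, with law $\gamma_s$.

Let $\mathcal C=\mathcal C_{s,x}\subset\mathbf v_s^\perp$ be the set on which $V$ holds and $s$ is the maximizer in $F$. It is either empty or defined by upper bounds on $\langle\cdot,\mathbf v_{s'}\rangle$, $s'\ne s$. The density of $F$ on $V$ is $\sum_s\varphi_s(x)\gamma_s(\mathcal C_{s,x})$. Let $\mathcal C^\rho$ be the set of points of $\mathbf v_s^\perp$ within $\rho=c/\log R$ of some point of $\mathcal C$, with $c$ small.

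*Step 1: the conditional density of $F'$ on $\mathcal C$.* On $\mathbf v_s^\perp$, $F'$ is a maximum of affine functions with gradients $\kappa_i\boldsymbol\nu_i$, where $\|\boldsymbol\nu_i\|=1$ and $\kappa_i\ge\theta$. Discard duplicates.

Fix a value $y$. The $i$th function equals $y$ on a hyperplane $\langle\cdot,\boldsymbol\nu_i\rangle=h_i$. Let $G_i$ be the part of this hyperplane that lies in $\mathcal C$ and on which $i$ is the unique maximizer. Let $\pi_i$ be its standard Gaussian measure within the hyperplane. With $\varphi$ the standard normal density, the density of $F'$ on $\mathcal C$ at $y$ is $\sum_i\kappa_i^{-1}\varphi(h_i)\pi_i$.

The prisms $G_i+(0,\rho]\boldsymbol\nu_i$ lie in $\mathcal C^\rho$. They are disjoint, because the foot of a point in a prism is its nearest point in the convex set $\{F'\le y\}$. If $h_i\le1/\rho$, the $i$th prism has measure

$$\pi_i\int_0^\rho\varphi(h_i+r)\,dr\ge e^{-2}\rho\,\varphi(h_i)\pi_i.$$

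Otherwise $\varphi(h_i)\le e^{-1/(2\rho^2)}\le R^{-3}$. The density is therefore at most

$$\theta^{-1}\big(e^2\rho^{-1}\gamma_s(\mathcal C^\rho)+R^{-2}\big).\tag{E.1}$$

*Step 2: $\mathcal C^\rho$ is not much larger than $\mathcal C$.* Let $\mathbf q$ be the vector in the span of the $\mathbf v_{s'}$ with $\langle\mathbf q,\mathbf v_{s'}\rangle=\sqrt{|t_{s'}-t_s|}$ for all $s'$. In particular $\mathbf q\perp\mathbf v_s$.

Expand $\mathbf q$ in the orthogonal increments of the $\mathbf v_{s'}$. The initial vector and the increments adjacent to $t_s$ contribute $O(1)$ to $\|\mathbf q\|^2$. By the Cauchy-Schwarz inequality, the others contribute at most $2\int_{1/R}^Cdt/(4t)$. So $\|\mathbf q\|^2\le C\log R$.

If $\mathbf a\perp\mathbf v_s$ and $\|\mathbf a\|\le\rho$, then

$$\langle\mathbf a,\mathbf v_{s'}\rangle=\langle\mathbf a,\mathbf v_{s'}-\mathbf v_s\rangle\le\rho\sqrt{|t_{s'}-t_s|}=\langle\rho\mathbf q,\mathbf v_{s'}\rangle.$$

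Hence $\mathcal C^\rho\subset\mathcal C+\rho\mathbf q$, and (4.3) gives $\gamma_s(\mathcal C^\rho)\le3\gamma_s(\mathcal C)+R^{-2}$.

Insert this in (E.1), multiply by $\varphi_s(x)$, and sum over the at most $CR$ indices $s$. Integrating over $x\in I$ and $y\in I'$ completes the proof. □
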